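# Necessary and Sufficient Sequential Optimality Conditions for Nonlinear Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Local minimizers of a nonlinear symmetric cone program satisfy the sequential conditions AKKT and CAKKT without any constraint qualification, but so do many other points. For continuously differentiable data, we add a saddle inequality to CAKKT and prove that the resulting condition is equivalent to local minimality. Neither a constraint qualification nor convexity is assumed. The multipliers enter the inequality through automorphisms of the cone that tend to the identity, and these cannot be omitted. We also give a sign test that uses no values of the objective function. It is sufficient for local minimality for continuously differentiable data and necessary when the data are also subanalytic. In that case it yields the exact modulus of quadratic growth, again without a constraint qualification.

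**Keywords** Symmetric cones · Sequential optimality conditions · Sufficient conditions · Saddle points · Quadratic growth

## 1 Introduction

In *nonlinear symmetric cone programming* (NSCP) one minimizes $F(x)$ subject to $G(x)\in\mathcal K$, where $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra. The model covers nonlinear programming (NLP) and its second-order cone and semidefinite counterparts. Its minimizers may have no Lagrange multiplier, even when the data are linear.

Sequential optimality conditions replace the multiplier by a sequence of approximate ones. The basic examples in NLP are the *Approximate-KKT* (AKKT) condition [4] and the *Complementary-AKKT* (CAKKT) condition [6]. Andreani, Fukuda, Haeser, Santos and Secchin [2] formulated both for NSCP and proved that they hold at every local minimizer [2, Theorems 3.1 and 3.2]. Other variants control the signs of the multipliers [1], weight the complementarity terms [21], use second derivatives [5], or allow general convex cones [3] and nonsmooth data [15]. These are necessary conditions. The sufficiency results that we know for them, such as the one in [6], rest on convexity assumptions.

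In this paper we strengthen the two theorems of [2] to an equivalence, under the same hypotheses. Let $\mathcal L$ be the Lagrangian. Theorem 3.1 states that a feasible $x^*$ is a local minimizer if and only if, for every sequence $y^k\to x^*$, feasible or not, there are a CAKKT sequence $(x^k,\sigma^k)$ and automorphisms $T_k\to I$ of $\mathcal K$ with
$$\mathcal L(y^k,T_k\sigma^k)\ge F(x^*)\quad\text{for all large }k.$$
The choice $y^k=x^*$ returns AKKT and CAKKT. As usual for saddle point theorems, sufficiency is immediate, and the content is the existence of the multipliers.

The closest earlier results are those of Levitin, Milyutin and Osmolovskii [16] and Ioffe [14], who describe local minimality through a maximum of Lagrangians. Their approximate multipliers are of Fritz John type and refer to the point $x^*$ itself, so giving the objective unit weight requires a constraint qualification. Theorem 3.1 gives it unit weight in all cases.

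Our second characterization, Theorem 4.1, involves no values of $F$. Consider the points $y\ne x^*$ near $x^*$ that are CAKKT for an objective $F-\frac\kappa2\|\cdot-x^*\|^2$. For continuously differentiable subanalytic data, $x^*$ is a local minimizer exactly when all these $\kappa$ are nonnegative. Their lower limit gives the modulus of quadratic growth. The usual second-order characterizations of that growth assume Robinson's condition [9] or metric subregularity [18].

Comparing gradients with the radial direction goes back to Milnor [17]. Phạm [20] used such tangencies to study minimizers of semialgebraic functions through the limiting subdifferential, and [13] uses them to classify isolated KKT points. What is new here is that the normal cone to the feasible set can be replaced by CAKKT multipliers with no regularity assumption. This fails for AKKT multipliers.

Section 2 collects the algebraic tools. Section 3 treats the saddle condition, Sect. 4 treats the sign test, and Sect. 5 concludes.

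We write $B(x,\delta)$ for a closed ball, $JG(x)$ for a Jacobian and $T^*$ for an adjoint. Linear operators carry the Frobenius inner product and norm. The projection of $u$ onto $\mathcal K$ is $[u]_+$.

## 2 Symmetric Cones and Their Automorphisms

Let $(\mathcal E,\circ)$ be a Euclidean Jordan algebra of rank $r$, so that $\langle u\circ v,w\rangle=\langle u,v\circ w\rangle$. Its cone of squares $\mathcal K$ is self-dual. A *Jordan frame* consists of $r$ nonzero idempotents $c_1,\dots,c_r$ that sum to the unit and satisfy $c_i\circ c_j=0$ for $i\neq j$. Let $\operatorname{Aut}(\mathcal K)$ be the group of linear bijections $T$ with $T\mathcal K=\mathcal K$, and put $M_hu:=h\circ u$. We use the following standard facts; see [11, Chaps. I–III] and [2, Sect. 2].

- **(J1)** Every $u$ has a spectral decomposition $u=\sum_i\lambda_ic_i$ in some Jordan frame, and $[u]_+=\sum_i\max\{0,\lambda_i\}c_i$. Each frame is orthogonal, and the set of frames is compact. Thus, if $u^k\to u$, any decompositions of the $u^k$ converge along a subsequence to a decomposition of $u$.
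- **(J2)** Two orthogonal elements of $\mathcal K$ have decompositions in a common frame.
- **(J3)** $\operatorname{Aut}(\mathcal K)$ is closed in the general linear group, is stable under adjoints, and contains $\exp(M_h)$ for every $h\in\mathcal E$.

The first lemma aligns converging frames.

**Lemma 2.1** *Suppose that the Jordan frames $(c_i^k)_{i=1}^r$ converge to $(c_i)_{i=1}^r$. Along a subsequence there are $T_k\in\operatorname{Aut}(\mathcal K)$ with $T_k\to I$ and $T_kc_i^k=c_i$ for all $i$.*

*Proof* Each member of a frame lies in one of the mutually orthogonal simple ideals of $\mathcal E$. For large $k$, the elements $c_i^k$ and $c_i$ therefore lie in the same ideal. The automorphisms of a simple algebra act transitively on its frames [11, Theorem IV.2.5], so some algebra automorphism $A_k$ satisfies $A_kc_i^k=c_i$ for all $i$. Algebra automorphisms preserve $\mathcal K$ and form a compact group. Pass to a subsequence with $A_k\to A$. Then $Ac_i=c_i$, and $T_k:=A^{-1}A_k$ has the required properties. □

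The next estimate is used in Sect. 4. The element $u$ need not belong to $\mathcal K$.

**Lemma 2.2** *There is $C>0$ such that $|\lambda_i|\,\|c_i\circ\sigma\|\le C\|u\circ\sigma\|$ for every spectral decomposition $u=\sum_i\lambda_ic_i$, every $\sigma\in\mathcal K$ and every $i$.*

*Proof* Since all norms are equivalent, we may use the trace inner product, for which $\|c_i\|=1$. The Peirce decomposition [11, Theorem IV.2.1] is an orthogonal sum $\sigma=\sum_i\sigma_ic_i+\sum_{i<j}\sigma_{ij}$ with $\sigma_i=\langle\sigma,c_i\rangle\ge0$. Here $c_l\circ\sigma_{ij}$ equals $\sigma_{ij}/2$ for $l\in\{i,j\}$ and zero otherwise, and $\sigma_{ij}\circ\sigma_{ij}=\frac12\|\sigma_{ij}\|^2(c_i+c_j)$.

The form $(v,w)\mapsto\langle\sigma,v\circ w\rangle$ is positive semidefinite. The Cauchy–Schwarz inequality for $c_l$ and $\sigma_{ij}$, with $l\in\{i,j\}$, gives
$$\tfrac14\|\sigma_{ij}\|^4\le\tfrac12\sigma_l(\sigma_i+\sigma_j)\|\sigma_{ij}\|^2 .$$
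Choosing the smaller $\sigma_l$, we get $\|\sigma_{ij}\|^2\le4\sigma_i\sigma_j$.

Put $E:=\|u\circ\sigma\|$. From $u\circ\sigma=\sum_i\lambda_i\sigma_ic_i+\frac12\sum_{i<j}(\lambda_i+\lambda_j)\sigma_{ij}$ we have $|\lambda_i|\sigma_i\le E$ and $|\lambda_i+\lambda_j|\|\sigma_{ij}\|\le2E$. Hence
$$(\lambda_i^2+\lambda_j^2)\|\sigma_{ij}\|^2\le(\lambda_i+\lambda_j)^2\|\sigma_{ij}\|^2+8|\lambda_i\lambda_j|\sigma_i\sigma_j\le12E^2 .$$
These inequalities bound each Peirce component of $\lambda_i\,c_i\circ\sigma$ by a fixed multiple of $E$. □

## 3 General Symmetric Cone Programs

From now on $F:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathcal E$ are continuously differentiable, and we study
$$\text{Minimize }F(x)\quad\text{subject to}\quad G(x)\in\mathcal K.\tag{NSCP}$$
The feasible set is $\Omega$. The Lagrangian is $\mathcal L(x,\sigma):=F(x)-\langle\sigma,G(x)\rangle$, and $\nabla\mathcal L$ is its gradient in $x$.

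**Definition 3.1** ([2]) Let $x^*\in\Omega$, $x^k\to x^*$, $\sigma^k\in\mathcal K$ and $\nabla\mathcal L(x^k,\sigma^k)\to0$.

- The sequence is a *CAKKT sequence* at $x^*$ if $G(x^k)\circ\sigma^k\to0$.
- It is an *AKKT sequence* at $x^*$ if there are spectral decompositions $G(x^*)=\sum_i\lambda_ic_i$ and $\sigma^k=\sum_i\sigma_i^kc_i^k$ such that $c_i^k\to c_i$ for all $i$, and $\sigma_i^k=0$ for large $k$ whenever $\lambda_i>0$.

A point that admits such a sequence is a *CAKKT point* or an *AKKT point*, respectively.

We shall use the exterior penalty argument of [2, Theorems 3.1 and 3.2] in the following form. Recall that the gradient of $u\mapsto\frac12\|[-u]_+\|^2$ is $-[-u]_+$.

**Lemma 3.1** *Let $Z$ be a compact metric space, and let $H:Z\to\mathbb R$ and $g:Z\to\mathcal E$ be continuous with $g^{-1}(\mathcal K)\ne\emptyset$. Let $z^j$ minimize $H+\frac j2\|[-g]_+\|^2$ on $Z$, and put $\sigma^j:=j[-g(z^j)]_+$. Along a subsequence, $z^j$ converges to a minimizer of $H$ on $g^{-1}(\mathcal K)$, and $g(z^j)\circ\sigma^j\to0$.*

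*Proof* If $H^*$ is the constrained minimum, then $H(z^j)+\frac j2\|[-g(z^j)]_+\|^2\le H^*$. The limit $\bar z$ of a convergent subsequence therefore satisfies $g(\bar z)\in\mathcal K$ and $H(\bar z)=H^*$. The same inequality now gives $j\|[-g(z^j)]_+\|^2\to0$. Finally, $u\circ[-u]_+=-[-u]_+\circ[-u]_+$ by (J1). □

### 3.1 The Saddle Condition

**Definition 3.2** A point $x^*\in\Omega$ is a *saddle-CAKKT point* if, for every *test sequence* $y^k\to x^*$ in $\mathbb R^n$, there are a CAKKT sequence $(x^k,\sigma^k)$ at $x^*$ and $T_k\in\operatorname{Aut}(\mathcal K)$ with $T_k\to I$ such that
$$\mathcal L(y^k,T_k\sigma^k)\ge F(x^*)\quad\text{for all large }k.\tag{1}$$

The other half of the saddle inequality, $F(x^*)\ge\mathcal L(x^*,\mu)$ for all $\mu\in\mathcal K$, is feasibility. In NLP the maps $T_k$ are eventually diagonal, so they allow a vanishing relative error in each multiplier. The constant test sequence already gives both conditions of [2].

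**Proposition 3.1** *If a CAKKT sequence at $x^*$ and automorphisms $T_k\to I$ satisfy (1) with $y^k=x^*$, then a subsequence is also an AKKT sequence.*

*Proof* The elements $u^k:=T_k^*G(x^*)$ lie in $\mathcal K$ and tend to $G(x^*)$. By (1) and self-duality, $\langle u^k,\sigma^k\rangle=0$ for large $k$. By (J2) we can write $u^k=\sum_i\lambda_i^kc_i^k$ and $\sigma^k=\sum_i\sigma_i^kc_i^k$, and then $\lambda_i^k\sigma_i^k=0$. Along a subsequence, the first decomposition converges to a decomposition $\sum_i\lambda_ic_i$ of $G(x^*)$. If $\lambda_i>0$, then $\sigma_i^k=0$ for large $k$. □

For $\varepsilon>0$, let $\Lambda_\varepsilon$ be the set of all $T\sigma$ with $\sigma\in\mathcal K$ and $T\in\operatorname{Aut}(\mathcal K)$ such that, for some $x$,
$$\max\big\{\|x-x^*\|,\ \|\nabla\mathcal L(x,\sigma)\|,\ \|G(x)\circ\sigma\|,\ \|T-I\|\big\}\le\varepsilon .$$

**Theorem 3.1** *Let $F$ and $G$ be continuously differentiable and let $x^*\in\Omega$. The following are equivalent:*

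(a) *$x^*$ is a local minimizer of* (NSCP);

(b) *for each $\varepsilon>0$ there is a neighborhood $U_\varepsilon$ of $x^*$ in $\mathbb R^n$ such that every $y\in U_\varepsilon$ admits $\mu\in\Lambda_\varepsilon$ with $\mathcal L(y,\mu)\ge F(x^*)$;*

(c) *$x^*$ is a saddle-CAKKT point.*

*When they hold, one can arrange that the inequality in* (b) *is strict unless $y\in\Omega$ and $F(y)=F(x^*)$.*

The proof shifts the constraint by $\chi TG(y)$ and optimizes over $\chi$ and $T$ as well as $x$. The scalar $\chi$ produces the saddle inequality. This device is used by Arutyunov [7] for second-order conditions, and it is related to Zagrodny's mean value theorem [22]. The shift destroys complementarity, and the variable $T$ restores it. Variations along an automorphism group are used in [12] to prove commutation principles.

*Proof* (a)⇒(b). Assume that $F(x^*)=0$ and fix $\varepsilon>0$. Choose $\delta\in(0,\varepsilon/2]$ such that $F\ge0$ on $\Omega\cap B$, where $B:=B(x^*,2\delta)$. Choose $b\ge1$ with $\|M_h\|\le b\|h\|$ for all $h$, and $\omega$ with
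$$0<\omega<\min\{\delta,1/2\},\qquad 4b\omega\le\varepsilon .$$
By compactness there is $\zeta>0$ such that
$$x\in B,\ \ \operatorname{dist}(G(x),\mathcal K)\le\zeta\quad\Longrightarrow\quad F(x)\ge-\omega^2/3.\tag{2}$$
Define
$$U_\varepsilon:=\{y:\ \|y-x^*\|<\delta,\ \ |F(y)|<\omega^2/3,\ \ 2\|G(y)-G(x^*)\|<\zeta\}$$
and fix $y\in U_\varepsilon$. Since $F\ge0$ on $\Omega\cap B$, one of the following cases occurs.

*Case 1: $y\in\Omega$ and $F(y)=0$.* Apply Lemma 3.1 with $Z=B$, $H=F+\|\cdot-y\|^2$ and $g=G$. The only constrained minimizer is $y$, which is interior to $B$. We obtain $x^j\to y$ and $\sigma^j=j[-G(x^j)]_+$ with $G(x^j)\circ\sigma^j\to0$. For large $j$, stationarity gives $\nabla\mathcal L(x^j,\sigma^j)=-2(x^j-y)\to0$.

Pass to a subsequence along which decompositions $G(x^j)=\sum_i\lambda_i^jc_i^j$ converge to $G(y)=\sum_i\lambda_ic_i$, and take $T_j\to I$ from Lemma 2.1. Then
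$$T_j\sigma^j=j\sum_i\max\{0,-\lambda_i^j\}\,c_i .$$
For large $j$ the coefficient of $c_i$ vanishes whenever $\lambda_i>0$, and all other $\lambda_i$ are zero. Hence $\mathcal L(y,T_j\sigma^j)=F(y)=0$. Moreover, $T_j\sigma^j\in\Lambda_\varepsilon$ for large $j$.

*Case 2: $y\notin\Omega$ or $F(y)>0$.* Some ball around $y$ either misses $\Omega$ or carries a positive lower bound for $F$. A small multiple of a bump function supported in this ball is a smooth $\beta\ge0$ with
$$\beta(y)>0,\qquad\beta\le\omega^2/3,\qquad\|\nabla\beta\|\le\omega,\qquad F-\beta\ge0\ \text{ on }\Omega\cap B.$$
Put $\eta:=\beta(y)/2$ and $\Psi(x):=\max\{0,\|x-x^*\|-\delta\}^2$. The function $\Psi$ is continuously differentiable, $\Psi(y)=0$ and $\|\nabla\Psi\|=2\sqrt\Psi$.

The set $\mathcal A:=\{T\in\operatorname{Aut}(\mathcal K):\|T-I\|\le1/2\}$ is compact by (J3), and its elements have operator norm at most $3/2$. Apply Lemma 3.1 on $Z:=B\times[0,1]\times\mathcal A$ to
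$$\begin{aligned}H(x,\chi,T)&:=F(x)-\beta(x)-\chi\,(F(y)-\eta)+\Psi(x)+\|T-I\|^2,\\ g(x,\chi,T)&:=G(x)-\chi\,TG(y).\end{aligned}$$
Let $z^j=(x^j,\chi_j,T_j)\to\bar z=(\bar x,\bar\chi,\bar T)$ and $\sigma^j$ be the resulting sequences.

We first locate $\bar z$. Since $g(y,1,I)=0$ and $H(y,1,I)=-\eta$, we have $H(\bar z)<0$. If $\bar\chi$ were zero, then $\bar x\in\Omega\cap B$ and $H(\bar z)\ge0$. Thus $\bar\chi>0$. Next,
$$G(\bar x)=\big(g(\bar z)+\bar\chi\bar TG(x^*)\big)+\bar\chi\bar T\big(G(y)-G(x^*)\big).$$
The first term lies in $\mathcal K$ and the second has norm at most $\zeta$. By (2) and $H(\bar z)<0$,
$$\Psi(\bar x)+\|\bar T-I\|^2<-F(\bar x)+\beta(\bar x)+\bar\chi(F(y)-\eta)\le\omega^2 .$$
Hence, for large $j$, we have $\chi_j>0$, $\Psi(x^j)<\omega^2$ and $\|T_j-I\|<\omega$. In particular, $\|x^j-x^*\|<\delta+\omega<2\delta$.

We now vary each variable in the penalized function. Since $x^j$ is interior to $B$, the derivative in $x$ vanishes, which gives
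$$\|\nabla\mathcal L(x^j,\sigma^j)\|=\|\nabla\beta(x^j)-\nabla\Psi(x^j)\|\le3\omega\le\varepsilon.\tag{3}$$

Since $\chi_j$ can be decreased, the derivative in $\chi$ is nonpositive. That is, $-(F(y)-\eta)+\langle\sigma^j,T_jG(y)\rangle\le0$, or
$$\mathcal L(y,T_j^*\sigma^j)\ge\eta>0.\tag{4}$$

For $h\in\mathcal E$ and small $|t|$, the operator $\exp(tM_h)T_j$ belongs to $\mathcal A$. Differentiating at $t=0$, we get
$$2\langle T_j-I,M_hT_j\rangle+\chi_j\big\langle(T_jG(y))\circ\sigma^j,\,h\big\rangle=0 .$$
As $h$ is arbitrary and $\|M_hT_j\|\le\frac32b\|h\|$, it follows that $\|\chi_j(T_jG(y))\circ\sigma^j\|\le3b\omega$. Because $g(z^j)\circ\sigma^j\to0$, for large $j$ we have
$$\|G(x^j)\circ\sigma^j\|\le\|g(z^j)\circ\sigma^j\|+3b\omega\le\varepsilon.\tag{5}$$
Finally, $T_j^*\in\operatorname{Aut}(\mathcal K)$ and $\|T_j^*-I\|<\omega$. So $T_j^*\sigma^j\in\Lambda_\varepsilon$ by (3) and (5), and (4) is the required strict inequality.

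(b)⇒(c). Given $y^k\to x^*$, choose $k_1<k_2<\cdots$ such that $y^k\in U_{1/m}$ for $k\ge k_m$. For $k_m\le k<k_{m+1}$, apply (b) to $y^k$ with $\varepsilon=1/m$.

(c)⇒(a). Otherwise there are feasible $y^k\to x^*$ with $F(y^k)<F(x^*)$. Then $\mathcal L(y^k,\mu)\le F(y^k)<F(x^*)$ for all $\mu\in\mathcal K$, so (1) fails. □

At a strict minimizer, one CAKKT sequence serves all test points.

**Corollary 3.1** *A point $x^*\in\Omega$ is a strict local minimizer if and only if there are a CAKKT sequence $(x^k,\sigma^k)$ at $x^*$ and automorphisms $T_k\to I$ with the following property. For every $N$, the function*
$$\Phi_N(y):=\sup_{k\ge N}\mathcal L(y,T_k\sigma^k)\in(-\infty,+\infty]$$
*has a strict unconstrained local minimum at $x^*$, with value $F(x^*)$.*

*Proof* Sufficiency follows from $\Phi_N\le F$ on $\Omega$. For necessity, choose radii $\delta_m\downarrow0$ such that $B(x^*,\delta_m)\subset U_{1/m}$ and $F>F(x^*)$ at all other feasible points of $B(x^*,\delta_1)$. By Theorem 3.1, the open sets $\{y:\mathcal L(y,\mu)>F(x^*)\}$ with $\mu\in\Lambda_{1/m}$ cover the compact shell $\delta_{m+1}\le\|y-x^*\|\le\delta_m$. Keep the multipliers of a finite subcover, and add one $\mu\in\Lambda_{1/m}$ with $\mathcal L(x^*,\mu)=F(x^*)$. List these finite families in order of $m$. Each tail of the list contains all but finitely many of the families, which proves the claim. □

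### 3.2 Reach and Limits of the Saddle Condition

Test sequences need not be feasible, so one can extract information from (1) without describing $\Omega$. As an illustration, straight lines give the classical second-order condition [9].

Suppose that the data are $C^2$ and that Robinson's condition holds: $G(x^*)+JG(x^*)d_0\in\operatorname{int}\mathcal K$ for some $d_0$. CAKKT multipliers are then bounded, since otherwise a normalized limit would be a nonzero element of $\mathcal K$ orthogonal to this interior point. Thus $\mu^k:=T_k\sigma^k$ is bounded, and its limit points are KKT multipliers.

Let $d$, $w$ and $t_k\downarrow0$ satisfy $\langle\nabla F(x^*),d\rangle\le0$ and
$$\operatorname{dist}\big(G(x^*)+t_kJG(x^*)d+\tfrac12t_k^2w,\ \mathcal K\big)=o(t_k^2).$$
Expanding (1) at $y^k=x^*+t_kd$ gives
$$0\le\tfrac12t_k^2\big(\nabla^2\mathcal L(x^*,\mu^k)[d,d]+\langle\mu^k,w\rangle\big)+o(t_k^2).$$
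Hence $\nabla^2\mathcal L(x^*,\mu)[d,d]+\langle\mu,w\rangle\ge0$ for some KKT multiplier $\mu$.

When $\{\sigma^k\}$ is bounded, $(x^k,T_k\sigma^k)$ is itself a CAKKT sequence, so the automorphisms are superfluous. In general they are needed.

**Example 3.1** (One cannot take $T_k=I$) Let $\psi(x)=x_2^2-x_1^2$, $F(x)=x_2$, $G(x)=(x_1-\psi(x),\,-x_1-\psi(x))$ and $\mathcal K=\mathbb R^2_+$. The origin is an isolated feasible point. With $\alpha=\sigma_1-\sigma_2$ and $\theta=\sigma_1+\sigma_2$, we have $\mathcal L=x_2-\alpha x_1+\theta\psi$ and
$$\partial_1\mathcal L+2(\sigma_1G_1-\sigma_2G_2)=-\alpha(1+2\psi).$$
So $\alpha_k\to0$ along every CAKKT sequence at the origin. For $y^k=(1/k,-1/k)$, this gives $\mathcal L(y^k,\sigma^k)=-(1+\alpha_k)/k<0$ for large $k$. On the other hand, (1) holds for the CAKKT sequence $x^k=(0,-1/(4k))$, $\sigma^k=(k,k)$ with $T_k=\operatorname{diag}(1,1+2/k)$.

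The penalty sequences constructed in [2] have the additional property $\|\sigma^k\|\,\|[-G(x^k)]_+\|\to0$. Such sequences are not enough for Theorem 3.1.

**Example 3.2** Let $F(x)=x_2$, $G(x)=(-x_1,\ \max\{0,x_1\}^2-x_2^2)$ and $\mathcal K=\mathbb R^2_+$. The origin is a minimizer, and $\partial_1\mathcal L=\sigma_1-2\sigma_2\max\{0,x_1\}$. A CAKKT sequence at the origin with the additional property therefore has $\sigma_1^k\to0$. Since $T_k$ is eventually diagonal, at $y^k=(1/k,-1/k)$ we get $\mathcal L(y^k,T_k\sigma^k)=(-1+o(1))/k<0$.

## 4 Programs with Subanalytic Data

CAKKT plays the role of Fermat's rule. We now give the counterpart of the first-derivative test of calculus. Fix $x^*\in\Omega$ and define
$$R(x,\sigma,\kappa):=\|\nabla\mathcal L(x,\sigma)-\kappa(x-x^*)\|+\|G(x)\circ\sigma\|+\|[-G(x)]_+\| .$$

**Definition 4.1** A pair $(y,\kappa)\in\mathbb R^n\times\mathbb R$ with $y\ne x^*$ is *radial* if $R(x^j,\sigma^j,\kappa)\to0$ for some $x^j\to y$ and $\sigma^j\in\mathcal K$. Equivalently, $y$ is a CAKKT point for the objective $F-\frac\kappa2\|\cdot-x^*\|^2$.

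**Assumption 1** The restrictions of $F$ and $G$ to some ball $B_0$ centered at $x^*$ are subanalytic.

This holds if the data are analytic near $x^*$, or semialgebraic. We say *definable* for globally subanalytic. The cone $\mathcal K$ and the set of Jordan frames are semialgebraic, hence definable. We need three published facts.

- **(S1)** Sets described by first-order formulas in definable data are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection [10].
- **(S2)** A definable function on $(0,s_0)$ is $C^1$ and monotone near $0$. If it is positive, it is at least $s^N$ near $0$ for some integer $N\ge1$ [10].
- **(S3)** Let $J$ be an open interval and let $f:J\times(0,1)\to\mathbb R^m$ be bounded and definable. Every open subinterval of $J$ contains an open interval $J'$ such that, for some integer $q\ge1$, the map $f(s,\tau^q)$ agrees for small $\tau>0$ with a map analytic near $J'\times\{0\}$. This is Puiseux's theorem with parameters [19], combined with analytic cell decomposition [10].

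### 4.1 The Sign Test

The next lemma shows that the Jordan product controls the multiplier term along curves, however large the multiplier is. Its role is similar to that of the projection formula in [8].

**Lemma 4.1** *Let Assumption 1 hold. Let $x:J\times(0,1)\to\operatorname{int}B_0$ be definable, and put $y(s):=\lim_{t\downarrow0}x(s,t)$. For each $s$ in a dense subset of $J$, the derivative $y'(s)$ exists, $\partial_sx(s,t)\to y'(s)$ as $t\downarrow0$, and there is $C_s$ such that*
$$|\langle\sigma,JG(x(s,t))\,\partial_sx(s,t)\rangle|\le C_s\|G(x(s,t))\circ\sigma\|$$
*for all small $t>0$ and all $\sigma\in\mathcal K$.*

*Proof* The limit $y(s)$ exists by (S2). By (S1), choose a definable spectral decomposition $G(x(s,t))=\sum_i\lambda_i(s,t)c_i(s,t)$. In any given subinterval, apply (S3) to the bounded map $(x,\lambda_1,\dots,\lambda_r,c_1,\dots,c_r)$.

After the substitution $t=\tau^q$, each $\lambda_i$ either vanishes near $J'\times\{0\}$ or equals $\tau^{m_i}u_i(s,\tau)$, where $u_i$ is analytic and $u_i(\cdot,0)\not\equiv0$. Choose $s\in J'$ at which none of the $u_i(\cdot,0)$ vanishes. As $t\downarrow0$, we then have $\partial_sx\to y'(s)$, the derivatives $\partial_sc_i$ are bounded, and $|\partial_s\lambda_i|=O(|\lambda_i|)$.

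Differentiating $c_i\circ c_i=c_i$ gives $\partial_sc_i=2c_i\circ\partial_sc_i$. Therefore
$$\langle\sigma,JG(x)\partial_sx\rangle=\sum_i\big\langle c_i\circ\sigma,\ (\partial_s\lambda_i)c_i+2\lambda_i\partial_sc_i\big\rangle .$$
In absolute value, the right-hand side is at most a constant times $\sum_i|\lambda_i|\|c_i\circ\sigma\|$. Lemma 2.2 completes the proof. □

**Theorem 4.1** *Let $F$ and $G$ be continuously differentiable and let $x^*\in\Omega$.*

(i) *Let $\delta>0$. If $\kappa\ge0$ for all radial pairs with $\|y-x^*\|<\delta$, then $x^*$ minimizes $F$ over the feasible points of this open ball. If $\kappa>0$ for all these pairs, it is the only minimizer there.*

(ii) *Under Assumption 1, $x^*$ is a local minimizer if and only if $\kappa\ge0$ for all radial pairs with $y$ near $x^*$.*

(iii) *Under Assumption 1, $x^*$ is a strict local minimizer if and only if $\kappa>0$ for all radial pairs with $y$ near $x^*$. This is also equivalent to the existence of $N\ge1$ such that*
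$$R(x,\sigma,\kappa)\ge\|x-x^*\|^N\quad\text{for all }x\text{ near }x^*,\ \sigma\in\mathcal K,\ \kappa\le0.\tag{6}$$

*Proof* (i) Suppose that $z\in\Omega$, $\|z-x^*\|<\delta$ and $F(z)<F(x^*)$. Put $B:=B(x^*,\delta)$ and take $M>F(x^*)-\min_BF$. Let $\phi(x):=M(\|x-x^*\|/\delta)^{2m}$, with the integer $m\ge1$ so large that $F(z)+\phi(z)<F(x^*)$.

A minimizer $y$ of $F+\phi$ on $\Omega\cap B$ has value less than $F(x^*)$. It is therefore neither $x^*$ nor a boundary point of $B$. By Theorem 3.1, $y$ is a CAKKT point for $F+\phi$. This property depends on the objective only through its gradient at $y$, and $\nabla\phi(y)=-\kappa(y-x^*)$ with $\kappa<0$. Thus $(y,\kappa)$ is radial, a contradiction.

If $y\ne x^*$ is another minimizer in the open ball, then $(y,0)$ is radial by Theorem 3.1. This proves the second assertion.

(ii) In view of (i), only necessity remains. Suppose that radial pairs with $\kappa<0$ occur arbitrarily close to $x^*$. The radial pairs with $y\in\operatorname{int}B_0$ form a definable set. By (S1), on a small interval $J=(0,s_0)$ there are definable radial pairs $(y(s),\kappa(s))$ with $\|y(s)-x^*\|=s$ and $\kappa(s)<0$.

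Again by (S1), there is a definable $x(s,t)$ such that $\|x(s,t)-y(s)\|\le st$ and $R(x(s,t),\sigma,\kappa(s))\le t$ for some $\sigma\in\mathcal K$. At each $s$ provided by Lemma 4.1, and for small $t$,
$$\big|\langle\nabla F(x)-\kappa(x-x^*),\,\partial_sx\rangle\big|\le(\|\partial_sx\|+C_s)\,t,\tag{7}$$
where $x=x(s,t)$ and $\kappa=\kappa(s)$. Put $\varphi(s):=F(y(s))$. Letting $t\downarrow0$, we obtain
$$\varphi'(s)=\kappa(s)\langle y(s)-x^*,y'(s)\rangle=\kappa(s)\,s<0$$
on a dense subset of $J$. By (S2), $\varphi$ is strictly decreasing near $0$. Since $\varphi(s)\to F(x^*)$ as $s\downarrow0$ and $y(s)\in\Omega$, the point $x^*$ is not a local minimizer.

(iii) Inequality (6) excludes nearby radial pairs with $\kappa\le0$, and by (i) their absence implies strict local minimality. It remains to derive (6) at a strict local minimizer. For small $s>0$, consider the definable function
$$e(s):=\inf\{R(x,\sigma,\kappa):\ \|x-x^*\|=s,\ \sigma\in\mathcal K,\ \kappa\le0\}.$$
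If $e$ is positive near $0$, then (6) follows from (S2). Otherwise, by (S1), $e$ vanishes on some interval $J=(0,s_0)$.

In that case choose a definable $x(s,t)$ such that $\|x(s,t)-x^*\|=s$ and $R(x(s,t),\sigma,\kappa)\le t$ for some $\sigma\in\mathcal K$ and $\kappa\le0$. Its limit $y(s)$ is definable, feasible and at distance $s$ from $x^*$. Estimate (7) holds as before, with $\kappa$ now depending on $t$ as well. Since $\langle x-x^*,\partial_sx\rangle=s$ and $\kappa\le0$, it gives
$$\langle\nabla F(x),\partial_sx\rangle\le(\|\partial_sx\|+C_s)\,t .$$
Hence $\varphi(s):=F(y(s))$ has $\varphi'\le0$ on a dense subset of $J$. By (S2), $F(y(s))\le F(x^*)$ for small $s$, which contradicts strict minimality. □

The test also measures growth. The case $p=2$ below is quadratic growth.

**Corollary 4.1** *Let Assumption 1 hold and let $p>1$ be rational. With the convention $\inf\emptyset=+\infty$,*
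$$\liminf_{\substack{y\to x^*\\ y\in\Omega\setminus\{x^*\}}}\frac{F(y)-F(x^*)}{\|y-x^*\|^p}=\frac1p\ \liminf_{\substack{y\to x^*\\ (y,\kappa)\ \mathrm{radial}}}\kappa\,\|y-x^*\|^{2-p}.$$

*Proof* For $c\in\mathbb R$, the function $F_c:=F-c\|\cdot-x^*\|^p$ is continuously differentiable and satisfies Assumption 1. A pair $(y,\kappa)$ is radial for $F$ exactly when $(y,\kappa-cp\|y-x^*\|^{p-2})$ is radial for $F_c$. By Theorem 4.1(ii), both sides equal the supremum of those $c$ for which $x^*$ is a local minimizer of $F_c$ on $\Omega$. □

### 4.2 Examples

**Example 4.1** (A semidefinite program without KKT points) We modify [2, Example 3.2]. Let $h(x)=x_2-x_1^2$ and consider
$$\text{Minimize }x_2+ax_1^2\quad\text{subject to}\quad\begin{bmatrix}0&h(x)\\h(x)&1\end{bmatrix}\succeq0 .$$
The feasible set is $\{h=0\}$. Exact complementarity forces $\sigma_{22}=\sigma_{12}=0$, so there is no KKT point.

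A feasible $y$ is CAKKT for an objective $f$ exactly when $\nabla f(y)=2m\nabla h(y)$ for some $m$. Necessity follows from $JG(x)^*\sigma=2\sigma_{12}\nabla h(x)$. For sufficiency, take
$$x^j=y-(0,m/j),\qquad\sigma^j=\begin{bmatrix}j&m\\m&m^2/j\end{bmatrix}.$$
Thus $x^*=0$ is CAKKT for every $a$. The radial pairs are $y=(s,s^2)$, $s\neq0$, with $\kappa=2(a+1)/(1+2s^2)$. The sign test accepts the origin exactly when $a\ge-1$, and Corollary 4.1 gives the quadratic growth modulus $a+1$.

**Example 4.2** (AKKT cannot replace CAKKT) Let $F=0$, $G(x)=(x_2,\,-(1+x_1)x_2)$, $\mathcal K=\mathbb R^2_+$ and $x^*=0$. Take $y=(s,0)$ with $0<s<1$, and any $\kappa<0$. For $x^j=(s,\kappa s/j)$ and $\sigma^j=j(1+s,1)$, we have
$$\nabla\mathcal L(x^j,\sigma^j)-\kappa x^j\to0,\qquad\langle G(x^j),\sigma^j\rangle=0,$$
and both constraints are active at $y$. Yet $x^*$ is a minimizer. So Theorem 4.1(ii) fails if radial pairs are defined by AKKT, or by the inner product in place of the Jordan product.

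Assumption 1 cannot be replaced by $C^\infty$ smoothness either. With $G\equiv1$, the function $F(x)=e^{-1/x^2}(2+\sin x^{-4})$, $F(0)=0$, has a strict minimum at $0$, although $F'(y)/y<0$ at points arbitrarily close to $0$.

## 5 Conclusions

For continuously differentiable symmetric cone programs, CAKKT multipliers suffice to characterize local minimality through a saddle inequality, with no constraint qualification. The necessary conditions of [2] are the case of the constant test sequence. When the data are also subanalytic, the signs of the radial multipliers give a second characterization, and their sizes determine the growth of the objective.

These are results on optimality conditions. We do not claim that the augmented Lagrangian method of [2] reaches points that satisfy them. A natural next question is whether the auxiliary problem in the proof of Theorem 3.1 can help such a method leave CAKKT points that are not minimizers.
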